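\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\eff}{\mathcal{E}}

\title{Asymptotically optimal association tests under the CRP-Tree model,\\ and the efficiency of parsimony for balanced binary traits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests of association between a binary trait and a phylogeny are usually compared by simulation on a few trees. We determine the best attainable power against the CRP-Tree alternative of Zhang, Preising, Schumer and Palacios, asymptotically in the number of tips and uniformly over all ranked binary trees. When the two trait values are equally frequent, their test is asymptotically uniformly most powerful over any bounded range of the preference parameter. In the same setting, the classical parsimony test has Pitman efficiency between $5/6$ and $0.93$ on every large tree. Parsimony is thus never optimal, but at the 5\% level its power is asymptotically within $0.07$ of that of any test. For unequal frequencies bounded away from zero, we construct a statistic, computable in linear time, that is asymptotically sufficient and optimal against local alternatives. It adds an equal-splits term to the original statistic. On coalescent trees with trait frequency $f$, the original statistic has efficiency $6f(1-f)/(1+2f(1-f))$.
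\end{abstract}

\section{Introduction}\label{sec:1}

A common first step in the analysis of a trait is to test whether it is associated with the phylogeny of the sample. For a virus, the trait may be the host species or the place of collection, and an association points to structure in transmission. Many tests are available and they can disagree. A user would like to know which is the most powerful on the tree at hand, and how much is lost by choosing another.

As an illustration, take the caterpillar tree with 50 blue and 50 red tips. Under a moderate alternative, \citet{Zhang2023} report a simulated power of $0.984$ for their test and $0.064$ for the widely used parsimony test. This raises two questions. Can parsimony really be so much weaker on some trees? And is there a test that is better than both?

Most methods compare a summary statistic with its distribution under permutation of the tip labels. Examples are the parsimony score \citep{Fitch1971,Slatkin1989,Maddison1991}, the association index \citep{Wang2001} and the serial statistic of \citet{Abouheif1999}. The null behavior of parsimony is well studied. For independent fair labels its distribution does not depend on the binary tree \citep{Steel1993}, and \citet{Steel1996} proved a central limit theorem for independent labels. Power, in contrast, has mostly been studied by simulation \citep{Parker2008,Munkemuller2012}.

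Other methods start from a model of the alternative. \citet{Ansari2016} and \citet{Behr2020} look for clades in which the trait frequency changes. \citet{Zhang2023} introduced the CRP-Tree, in which a new tip prefers, by a factor $\alpha\ge1$, to attach to a tip of its own color. They test $\alpha=1$ with the expected number $\mu$ of same-type attachments. They could not use a likelihood ratio, because the likelihood is a sum over all planar versions of the observed tree. The attachment probabilities depend on the colors of all lineages, so this sum does not factor over the tree. The same obstacle arises in other models with interacting lineages \citep{DeWitt2023,King2024}.

In this article, we answer both questions for CRP-Tree alternatives. The answers are asymptotic in the number $N$ of tips and hold uniformly over ranked binary trees. Write $\theta=(\alpha-1)/(\alpha+1)$, let $\Phi$ be the normal distribution function, and let $\zeta$ be the normal critical value. If half of the tips are blue and $\alpha$ is bounded, we prove that the powers of the $\mu$ test and the parsimony test are, up to $o(1)$,
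\[
\Phi\big(\theta\sqrt{V}-\zeta\big)\qquad\text{and}\qquad\Phi\big(\theta\sqrt{\eff V}-\zeta\big),\qquad\text{where}\quad \frac56\le\eff\le0.93 ,
\]
and that no test improves on the first (Theorems~\ref{thm:band} and~\ref{thm:balanced}). Here $V$ and $\eff$ are explicit functions of the tree. The bound on $\eff$ is in the spirit of the theorem of \citet{Hodges1956} that the Wilcoxon test never has efficiency below $0.864$ relative to the $t$-test, with the tree in the role of the error distribution. For any trait frequency bounded away from $0$ and $1$, we also find the optimal test when $\theta\le N^{-2/5}$, a range in which its power rises from the level to one (Theorem~\ref{thm:power}). On a coalescent tree with 10\% blue tips, the $\mu$ test has efficiency only $0.46$ relative to it.

Section~\ref{sec:2} sets up notation and Section~\ref{sec:3} treats the permutation null. Section~\ref{sec:4} reduces the likelihood to a single statistic, and Section~\ref{sec:5} derives the optimal test. Section~\ref{sec:6} is devoted to parsimony. Section~\ref{sec:7} gives examples and Section~\ref{sec:8} discusses what remains open.

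\section{Preliminaries}\label{sec:2}

Fix a rooted, binary, ranked tree shape $T$ with root $o$ and tips $1,\dots,N$. The splits are numbered $1,\dots,N-1$ from the root. The children of an internal node $v$ are $v_1$ and $v_2$, and $d$ denotes distance counted in edges. Put $H=1+\log N$.

\begin{enumerate}
\item A \textbf{labeling} is a vector $x\in\{-1,1\}^N$ with $B$ entries equal to $1$ (blue). We write $\bar x=2B/N-1$ and $\sigma^2=1-\bar x^2$.

\item An \textbf{orientation} $\omega$ makes $T$ planar by choosing a right child at each internal node. The \textbf{representative} of $v$ is the tip reached from $v$ by always moving right, and $\tau_v$ is its color. At each split, the representative of the left child is the newcomer, and it attaches to the representative of the right child. The $N-1$ attachments form a spanning tree on the tips. Let $c_n$ be the color of the newcomer at split $n$, and let $Y=\sum_v\tau_{v_1}\tau_{v_2}$, summed over internal nodes.

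\item \textbf{Level} $n<N$ consists of the $n$ nodes whose lineages are present just before split $n$. Level $1$ is the root, and level $N$ consists of the tips. Let $u_n$ be the average of $\tau_v$ over level $n$. Give the branch above $v$ the length $t_v=\sum 1/n$, summed over the levels $n<N$ that contain $v$. Then $\sum_{n<N}u_n=\sum_vt_v\tau_v$.
\end{enumerate}

In the CRP-Tree, tips arrive in a uniformly random order of colors. Each attaches to an earlier tip, chosen with weight $\alpha$ if the colors agree and weight $1$ otherwise. If split $n$ occurs at $v$, its attachment therefore has probability $(1+\theta\tau_{v_1}\tau_{v_2})/(n+n\theta c_nu_n)$. Every planar labeled tree of shape $T$ arises from the same number of pairs $(x,\omega)$. With $\beta=\operatorname{artanh}\theta$, the law given $T$ and $B$ is thus
\begin{equation}\label{eq:model}
\PP_\alpha(x,\omega)\ \propto\ e^{\beta Y}\prod_{n=1}^{N-1}(1+\theta c_nu_n)^{-1}.
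\end{equation}
This is the law under which \citet[Section 5.3]{Zhang2023} define power. Only $x$ is observed. Under $\PP_1$, the labeling and the orientation are independent and uniform.

Fix a level $\varepsilon\in(0,1)$ and let $\zeta=\Phi^{-1}(1-\varepsilon)$. The \textbf{permutation test} based on $F$ rejects for large $F(x)$, randomizing at the critical value so that its size under $\PP_1$ is $\varepsilon$. Its power is $\pi_\alpha(F)$. The \textbf{power envelope} $\pi^*_\alpha$ is the largest power of any level $\varepsilon$ test, which may depend on $T$, $B$ and $\alpha$.

Define $m_i=x_i$ at the tips and $m_v=(m_{v_1}+m_{v_2})/2$. Our statistics are
\begin{align*}
Q&=\sum_v m_{v_1}m_{v_2}=\sum_{i<j}w_{ij}x_ix_j, & w_{ij}&=2^{2-d(i,j)},\\
\ES&=\sum_v t_vm_v=\sum_i\ell_ix_i, & \ell_i&=\sum_{v\text{ on the path from $o$ to $i$}}2^{-d(v,i)}t_v,
\end{align*}
and the parsimony score $\PS$, the least number of edges with a color change over all colorings of the internal nodes. We also set
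\[
V=\sum_{i<j}w_{ij}^2,\qquad L=\sum_i(\ell_i-\bar\ell\,)^2,
\]
where $\bar\ell$ is the average of the $\ell_i$. If $b_i=1$ at the tips and $b_v=(b_{v_1}+b_{v_2})/4$, then $V=\sum_vb_{v_1}b_{v_2}$. All these quantities take $O(N)$ operations to compute.

\begin{proposition}\label{prop:basic}
Let $\EE_\omega$ denote the average over orientations.
\begin{enumerate}
\item[(a)] $\EE_\omega Y=Q$ and $\EE_\omega\sum_{n<N}u_n=\ES$. The statistic of Zhang et al.\ is $\mu=(N-2+Q-m_{o_1}m_{o_2})/2$.
\item[(b)] The pairs of tips separated by the edge above $v$ have total weight $\sum w_{ij}=2-2^{1-d(o,v)}$.
\item[(c)] $0\le\ell_i\le H$, $\sum_i\ell_i=N-1$ and $\sum_i\ell_i^2\le2N$.
\item[(d)] $V=N/3+\sum_v(1-b_{v_1})(1-b_{v_2})+1-4b_o/3$, and $N/3\le V\le4N/7$.
\end{enumerate}
\end{proposition}
\begin{proof}
For fixed $x$ and uniform $\omega$, the colors $\tau_{v_1},\tau_{v_2}$ are independent with means $m_{v_1},m_{v_2}$. Since $\mu$ counts same-type attachments at all splits but the first, (a) follows. In (b), the pairs whose common ancestor is $k$ steps above $v$ have total weight $2^{1-k}$.

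If tip $i$ is the $k$th to arrive under $\omega$, it is a representative at exactly the levels $n\ge k$. So $\ell_i$ is the mean of $\sum_{n=k}^{N-1}1/n$. This gives the first two claims in (c), and Jensen's inequality gives $\sum\ell_i^2\le\sum_{n,n'<N}1/\max(n,n')\le2N$.

Summing the recursion for $b$ gives $\sum_{v\ne o}b_v=4(N-b_o)/3$, which yields the identity in (d). The lower bound follows from $b_o\le1/2$. For the upper bound, sum over $v$ the identity
\[
\tfrac47(b_{v_1}^2+b_{v_2}^2-b_v^2)-b_{v_1}b_{v_2}=\tfrac{15}{28}(b_{v_1}-b_{v_2})^2.\qedhere
\]
\end{proof}

\noindent\textbf{Remark:} The weights $w_{ij}$ are, up to a factor, those of \citet{Pauplin2000}, and those by which \citet{Pavoine2008} expressed Abouheif's statistic. The $\mu$ test is therefore essentially Abouheif's test for a binary trait. The number $\ell_i$ is the equal-splits measure of \citet{Redding2006} for the branch lengths $t_v$.\\

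Throughout, $1\le\alpha\le\alpha_0$ and $\delta\le B/N\le1-\delta$ for fixed $\alpha_0$ and $\delta>0$. Constants $c,C>0$ and terms $o(1)$ are uniform in $T$, $B$ and $\alpha$. To prove a uniform limit it is enough to consider an arbitrary sequence of these, and we pass to subsequences freely.

We use two standard tools. If exchanging the colors of two tips changes $F$ by at most $a$, then
\begin{equation}\label{eq:azuma}
\EE_1e^{\lambda(F-\EE_1F)}\le e^{Na^2\lambda^2/2},\qquad \PP_1(|F-\EE_1F|\ge y)\le2e^{-y^2/(2Na^2)}.
\end{equation}
The same bounds hold for a function of $N$ independent variables, each of which can change it by at most $a$ \citep{McDiarmid1989}. Also, the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement \citep[Theorem 4]{Hoeffding1963}.

\section{The permutation null}\label{sec:3}

Let $\PP_*$ make the $x_i$ independent with mean $\bar x$. Write $\langle F,G\rangle$ for the covariance under $\PP_*$ of the residuals of $F$ and $G$ after linear regression on $\sum_ix_i$. Compared with \citet{Steel1996}, we need joint normality, and we need it with $B$ fixed. We handle the conditioning by Fourier inversion, as in \citet{Holst1979}.

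\begin{theorem}\label{thm:clt}
If $F$ is a linear combination of $Q$, $\ES$ and $\PS$ with bounded coefficients, then
\[
\EE_1\exp\big(\mathrm{i}(F-\EE_*F)/\sqrt N\big)=\exp\big(-\langle F,F\rangle/(2N)\big)+o(1).
\]
\end{theorem}
\begin{proof}
Changing $x_i$ changes $F$ by at most $C(1+\ell_i)$. By the Efron--Stein inequality and Proposition~\ref{prop:basic}(c), $\operatorname{Var}_*F\le CN$. In particular the regression coefficient of $F$ is bounded.

Let $k=\lceil N^{2/3}\rceil$. Repeatedly cut off a smallest clade that still has at least $k$ tips, and merge any leftover tips with one of these groups. With at most $N/k$ cuts, this divides the tips into groups of sizes between $k$ and $3k$. Removing the pairs separated by a cut changes $Q$ by at most $2$ per cut. Likewise $\PS$ differs from the sum of the parsimony scores of the components by at most $1$ per cut. Hence the residual of $F$ equals $\sum_jf_j+O(N^{1/3})$, where $f_j$ is centered under $\PP_*$ and depends only on group $j$. The same bounded differences show that $\nu_j=\EE_*f_j^2$ satisfies
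\[
\textstyle\sum_j\nu_j\le CN,\qquad \nu_j\le CkH^2,\qquad\text{and}\qquad \EE_*f_j^4\le Ck^2H^4.
\]

Let $J_j$ be the centered number of blue tips in group $j$, and $J=\sum_jJ_j$. Then $\PP_1=\PP_*(\,\cdot\mid J=0)$, and on $\{J=0\}$ the residual is $F-\EE_*F$. Up to $o(1)$, the expectation in the theorem is
\begin{equation}\label{eq:fourier}
\frac1{2\pi\PP_*(J=0)}\int_{-\pi}^{\pi}\prod_j\chi_j(y)\,dy,\qquad \chi_j(y)=\EE_*e^{\mathrm{i}f_j/\sqrt N+\mathrm{i}yJ_j}.
\end{equation}
We have $|\EE_*e^{\mathrm{i}yJ_j}|\le e^{-cky^2}$. For $|y|\ge k^{-1/2}$ this gives $|\chi_j(y)|\le e^{-c}+\sqrt{\nu_j/N}$, so the product is at most $\exp(-cN^{1/3})$. For $|y|\le k^{-1/2}$, we expand in $f_j$ and use $\EE_*f_j=0$ to get
\[
|\chi_j(y)|\le e^{-cky^2}+C|y|\sqrt{k\nu_j/N}+\nu_j/N\le\exp(-c'ky^2+C\nu_j/N).
\]
In this range the product is at most $Ce^{-cNy^2}$.

The sum $\sum_jf_j$ has variance $\langle F,F\rangle+o(N)$ and covariance $o(N)$ with $J$. For fixed $s$, Lyapunov's theorem therefore gives
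\[
\prod_j\chi_j(s/\sqrt N)=\exp\big(-\langle F,F\rangle/(2N)-\sigma^2s^2/8\big)+o(1).
\]
Since $\PP_*(J=0)\sim(\pi\sigma^2N/2)^{-1/2}$, dominated convergence in \eqref{eq:fourier} completes the proof.
\end{proof}

\section{The CRP-Tree likelihood}\label{sec:4}

\subsection{The denominators}
Define $\phi(u)=-\frac{1-\theta}{2\theta}\log(1-\theta^2u^2)$, with $\phi=0$ when $\theta=0$. On $[-1,1]$,
\[
0\le\phi(u)\le C\theta u^2,\qquad \phi'(u)=\theta u+O(\theta^2),\qquad 0\le\phi''(u)\le C\theta.
\]

\begin{lemma}\label{lem:denominator}
We have $\PP_\alpha(x,\omega)\propto\exp\big(\beta Y-\sum_{n<N}\phi(u_n)+\Delta\big)$, where $|\Delta(x,\omega)|\le C\theta H$.
\end{lemma}
\begin{proof}
Let $G(u)=\int_0^u\operatorname{artanh}(\theta y)\,dy$. For $c_n=\pm1$, direct integration gives
\[
G(u)+(c_n-u)G'(u)=\log(1+\theta c_nu)-\phi(u).
\]
For $t\in[0,1]$, put $u=(nu_n+tc_n)/(n+t)$. The derivative of $(n+t)G(u)$ in $t$ is the left side above. The second derivative is $(c_n-u)^2G''(u)/(n+t)=O(\theta/n)$. Hence
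\[
(n+1)G(u_{n+1})-nG(u_n)=\log(1+\theta c_nu_n)-\phi(u_n)+O(\theta/n).
\]
The left sides sum to $NG(\bar x)-G(1)$, which does not depend on $(x,\omega)$. Substituting in \eqref{eq:model} proves the lemma.
\end{proof}

\subsection{Averaging over planarity}
For real $\beta$ and $\lambda$, let $Z_{\beta,\lambda}(x)=\EE_\omega\exp(\beta Y+\lambda\sum_{n<N}u_n)$. This average can be computed by pruning \citep{Felsenstein1981}, and the recursion shows that each tip has very little influence beyond first order.

\begin{lemma}\label{lem:pruning}
Suppose $\eta=(|\beta|+|\lambda|)H$ is smaller than an absolute constant, and let $R=\log Z_{\beta,\lambda}-\beta Q-\lambda\ES$. Then changing one $x_i$ changes $R$ by at most $C\eta^2$, and $|R|\le CN\eta^2$.
\end{lemma}
\begin{proof}
For $y_1,y_2\in[-1,1]$, let $\tau_1,\tau_2$ be independent signs with these means, and let $\tau$ be one of the two, chosen uniformly. Define $f_v(y_1,y_2)$ and $g_v(y_1,y_2)\in[-1,1]$ by
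\[
e^{f_v}=\EE\, e^{\beta\tau_1\tau_2+\lambda t_v\tau},\qquad g_v=e^{-f_v}\,\EE\,\tau e^{\beta\tau_1\tau_2+\lambda t_v\tau}.
\]
Set $\hat m_i=x_i$ and $\hat m_v=g_v(\hat m_{v_1},\hat m_{v_2})$. By induction, $\hat m_v$ is the mean of $\tau_v$ when orientations are weighted by the terms in the clade of $v$, and
\[
\log Z_{\beta,\lambda}=\lambda\sum_it_ix_i+\sum_vf_v(\hat m_{v_1},\hat m_{v_2}).
\]
These formulas extend $R$ smoothly to $[-1,1]^N$. With $\eta_v=|\beta|+|\lambda|t_v\le\eta$, Taylor expansion gives
\[
f_v=\beta y_1y_2+\lambda t_v\frac{y_1+y_2}2+O(\eta_v^2),\qquad g_v=\frac{y_1+y_2}2+O(\eta_v),
\]
and the same error bounds hold for the first derivatives in $y_1,y_2$.

It follows that $|\hat m_v-m_v|$ is at most $C$ times the expected sum of the $\eta_u$ along a symmetric random walk from $v$ down to a tip. The expected number of steps is the entropy in bits of the endpoint, so it is at most $\log_2N$. The lengths $t_u$ along the walk sum to at most $H$. Thus $|\hat m_v-m_v|\le C\eta$.

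Let $i=i_0,i_1,i_2,\dots$ be the path from tip $i$ to the root, and let $j_k$ be the sibling of $i_k$. The derivative $\partial_i\hat m_{i_k}$ is a product of $k$ factors $\frac12+O(\eta)$, so it equals $2^{-k}+O(\eta k(3/5)^k)$. Therefore
\[
\partial_i\log Z_{\beta,\lambda}=\lambda t_i+\sum_{k\ge0}\Big(\beta m_{j_k}+\frac{\lambda t_{i_{k+1}}}2+O(\eta^2)\Big)\partial_i\hat m_{i_k}=\beta\,\partial_iQ+\lambda\ell_i+O(\eta^2).
\]
This proves the first claim. The second follows because $R=0$ when all tips are blue.
\end{proof}

\subsection{An asymptotically sufficient statistic}
Define
\begin{equation}\label{eq:U}
U=Q-\bar x\,\ES,\qquad I=\sigma^4V+\bar x^2\sigma^2L .
\end{equation}
To leading order, $U$ is the score of the planar model averaged over orientations. Such an average is the natural candidate when data are hidden \citep{LeCam1988}. The next theorem shows that, on every tree, it retains asymptotically all the information.

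\begin{theorem}\label{thm:sufficient}
Let $\QQ_\theta(x)\propto e^{\theta U(x)}$ on labelings with $B$ blue tips. Uniformly for $0\le\theta\le N^{-2/5}$, the total variation distance between $\QQ_\theta$ and the law of $x$ under $\PP_\alpha$ is $o(1)$.
\end{theorem}
\begin{proof}
Put $\lambda=-\phi'(\bar x)$ and $\tilde\PP(x,\omega)\propto\exp(\beta Y+\lambda\sum_{n<N}u_n)$. We first claim that the densities of $\QQ_\theta$ and $\tilde\PP$ with respect to $\PP_1$ have second moments at most $\exp(CN\theta^2H^2)$. For $\QQ_\theta$, this follows from \eqref{eq:azuma} and Jensen's inequality. For $\tilde\PP$, the second moment is $\EE_1Z_{2\beta,2\lambda}/(\EE_1Z_{\beta,\lambda})^2$, and the bound on $|R|$ in Lemma~\ref{lem:pruning} reduces the claim to the same argument. Call an event negligible if its $\PP_1$-probability is at most $\exp(-N^{1/4})$. Since $N\theta^2\le N^{1/5}$, the Cauchy--Schwarz inequality shows that negligible events have probability $o(1)$ under both laws.

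By Lemma~\ref{lem:denominator} and the convexity of $\phi$, the density $d\PP_\alpha/d\tilde\PP$ is proportional to $e^{\Delta-\mathcal D}$, where
\[
0\le\mathcal D\le C\theta\sum_{n<N}(u_n-\bar x)^2 .
\]
Given $\omega$, the variable $u_n$ is the mean color of $n$ distinct tips. Hoeffding's inequality shows that the event $\max_nn(u_n-\bar x)^2>N^{1/3}$ is negligible. Outside it, $\mathcal D\le C\theta N^{1/3}H=o(1)$. So $e^{\Delta-\mathcal D}$ is bounded and tends to $1$ in $\tilde\PP$-probability, and $\PP_\alpha$ is within $o(1)$ of $\tilde\PP$.

Under $\tilde\PP$, the law of $x$ is proportional to $e^{\theta U+R'}$, where $R'=\log Z_{\beta,\lambda}-\theta U$. We have $\beta=\theta+O(\theta^2)$ and $\lambda=-\theta\bar x+O(\theta^2)$. By Lemma~\ref{lem:pruning}, exchanging two colors changes $R'$ by at most $C\theta^2H^2$. By \eqref{eq:azuma},
\[
\PP_1\big(|R'-\EE_1R'|>N^{-1/10}\big)\le2\exp(-cN^{2/5}/H^4).
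\]
Outside this negligible event, the ratio of the law of $x$ under $\tilde\PP$ to $\QQ_\theta$ is constant up to a factor $1+o(1)$. The theorem follows.
\end{proof}

\section{An optimal association test}\label{sec:5}

\begin{theorem}\label{thm:power}
\begin{enumerate}
\item[(a)] Uniformly for $0\le\theta\le N^{-2/5}$,
\[
\pi^*_\alpha=\pi_\alpha(U)+o(1)=\Phi(\theta\sqrt I-\zeta)+o(1).
\]
\item[(b)] Let $F$ be as in Theorem~\ref{thm:clt}, possibly plus a bounded term, with $\langle F,F\rangle\ge cN$. If $\theta\sqrt N$ is bounded, then
\[
\pi_\alpha(F)=\Phi\Big(\theta\,\frac{\langle F,U\rangle}{\sqrt{\langle F,F\rangle}}-\zeta\Big)+o(1).
\]
In particular, $\pi_\alpha(\mu)=\Phi(\theta\sigma^2\sqrt V-\zeta)+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\xi_i=x_i-\bar x$. Proposition~\ref{prop:basic}(b), applied to the tips, gives
\[
Q=\sum_{i<j}w_{ij}\xi_i\xi_j+2\bar x\sum_i\xi_i-2\bar x\,m_o+\text{constant}.
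\]
Under $\PP_*$, the first sum has variance $\sigma^4V$ and is uncorrelated with every linear function. Since $|m_o|\le1$, both $\langle Q,Q\rangle$ and $\langle Q,U\rangle$ equal $\sigma^4V+o(N)$, and $\langle U,U\rangle=I+o(N)$. Also $cN\le I\le CN$.

For each fixed real $\lambda$, the expectation $\EE_1\exp(\lambda(U-\EE_1U)/\sqrt N)$ is bounded. By Cauchy--Schwarz it suffices to check this for $Q$ and $\ES$ separately. For $Q$ it follows from \eqref{eq:azuma}. Up to a constant, $\ES$ is twice the sum of $B$ values sampled without replacement from the $\ell_i$. These values are at most $H=o(\sqrt N)$ and have mean square at most $2$, so comparison with independent sampling gives the bound.

Suppose $\theta\sqrt N$ is bounded. The uniform integrability just proved and Theorem~\ref{thm:clt} give $\EE_1U-\EE_*U=o(\sqrt N)$ and
\[
\log\frac{d\QQ_\theta}{d\PP_1}=\theta(U-\EE_*U)-\frac{\theta^2I}2+o(1).
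\]
Under $\PP_1$, this variable and $(F-\EE_*F)/\sqrt N$ are asymptotically jointly normal. By Le Cam's third lemma \citep[Example 6.7]{vanderVaart1998}, passing to $\QQ_\theta$ shifts the limiting mean of the second variable by their covariance and leaves its variance unchanged. Theorem~\ref{thm:sufficient} transfers this to $\PP_\alpha$, which proves (b).

In the exponential family $\QQ_\theta$, the permutation test based on $U$ is most powerful by the Neyman--Pearson lemma. Theorem~\ref{thm:sufficient} therefore gives the first equality in (a). The second follows from (b) when $\theta\sqrt N$ is bounded. When $\theta\sqrt N\to\infty$, both sides tend to $1$, because the power under $\QQ_\theta$ is nondecreasing in $\theta$.
\end{proof}

The \textbf{Pitman efficiency} of a test is the square of the ratio of its shift in (b) to the optimal shift $\theta\sqrt I$. The efficiency of the $\mu$ test is thus
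\begin{equation}\label{eq:effmu}
\frac{\sigma^2V}{\sigma^2V+\bar x^2L}.
\end{equation}
The term that it misses has a simple meaning. If blue is rare and $\alpha>1$, most newcomers avoid blue lineages, so blue tips tend to sit on long branches. Equal-splits measures have been used in a similar way to test for trait-dependent diversification \citep{Rabosky2017,Harvey2018}. Equation~\eqref{eq:U} gives the optimal weight for combining this signal with clustering.

\section{The parsimony test}\label{sec:6}

In this section $B=N/2$. Then $U=Q$, $I=V$, and $\PP_*$ assigns independent fair signs.

\subsection{A formula for the efficiency}
The algorithm of \citet{Fitch1971} can be written as $s_i=x_i$ and
\begin{equation}\label{eq:fitch}
s_v=\operatorname{sign}(s_{v_1}+s_{v_2})=s_{v_1}\big(1-\tfrac12s_{v_2}^2\big)+s_{v_2}\big(1-\tfrac12s_{v_1}^2\big),
\end{equation}
where the state $0$ allows both colors. The score $\PS$ counts the nodes with $s_{v_1}s_{v_2}=-1$. Let $z_v=\PP_*(s_v=0)$ and $a_v=\EE_*[s_vm_v]$. In recursions, we write $a_1,a_2$ for $a_{v_1},a_{v_2}$, and similarly for other quantities. At tips $z=0$ and $a=1$, and \eqref{eq:fitch} gives
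\begin{equation}\label{eq:rec}
z_v=z_1z_2+\tfrac12(1-z_1)(1-z_2),\qquad a_v=\tfrac14\big(a_1(1+z_2)+a_2(1+z_1)\big).
\end{equation}
By induction, $z_v=\frac13+\frac23(-\frac12)^n$ for a clade with $n$ tips. Thus $z=\frac12$ for a cherry, and $\frac14\le z\le\frac38$ for $n\ge3$. Define
\[
W=\sum_va_{v_1}a_{v_2},\qquad \eff=\frac{3W^2}{2NV}.
\]

\begin{proposition}\label{prop:pars}
If $B=N/2$ and $\theta\sqrt N$ is bounded, then $\pi_\alpha(-\PS)=\Phi(\theta\sqrt{\eff V}-\zeta)+o(1)$.
\end{proposition}
\begin{proof}
At each internal node, $3\cdot\mathbf 1\{s_1s_2=-1\}+s_1s_2=s_1^2+s_2^2-s_v^2$. Summing gives
\begin{equation}\label{eq:PS}
N-3\,\PS=P+s_o^2,\qquad P=\sum_vs_{v_1}s_{v_2}.
\end{equation}
In $P$ and $Q$, the terms are centered, and terms at different nodes $u,v$ are uncorrelated. Indeed, we may assume that $u$ is not an ancestor of $v$. Reversing all colors in the clade of $v_1$ then changes the sign of the terms at $v$ and preserves those at $u$.

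Both $P$ and $Q$ are even, so regression on $\sum x_i$ has no effect. Hence $\langle P,Q\rangle=W$. Moreover $\langle P,P\rangle=\sum_v\PP_*(s_{v_1}s_{v_2}\ne0)=2\EE_*\PS$, which is $2N/3+O(1)$ by \eqref{eq:PS}. Now apply Theorem~\ref{thm:power}(b).
\end{proof}

\subsection{Bounds that hold on every tree}
We use coordinates that vanish at the tips:
\[
q=1-b,\qquad p=1-a-\tfrac13z,\qquad r=p-\tfrac23q,\qquad y=q-z.
\]
At internal nodes $q\ge\frac12\ge z$, so $y\ge0$ everywhere. The recursions become
\begin{align}
q_v&=\tfrac12+\tfrac14(q_1+q_2),\qquad p_v=\tfrac13-\tfrac13z_1z_2+\tfrac14\big(p_1(1+z_2)+p_2(1+z_1)\big),\label{eq:pq}\\
r_v&=\tfrac14\big(r_1(1+z_2)+r_2(1+z_1)\big)+\tfrac16(y_1z_2+y_2z_1),\label{eq:r}\\
y_v&=\tfrac38+\tfrac14(y_1+y_2)-\tfrac32\big(\tfrac12-z_1\big)\big(\tfrac12-z_2\big).\label{eq:y}
\end{align}

\begin{lemma}\label{lem:invariants}
At every node, $r\ge0$, $\ y\le\frac38+6r$, and $q-p\le\frac14$.
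\end{lemma}
\begin{proof}
We use induction from the tips. The first inequality is immediate from \eqref{eq:r}.

If both children are internal, then $z_1,z_2\ge\frac14$, so $6r_v\ge(y_1+y_2)/4$. Equation \eqref{eq:y} then gives the second inequality. If $v_2$ is a tip, then $r_v=r_1/4$ and $y_v=y_1/4+3z_1/4$. When $v_1$ is a cherry, $y_v=\frac38$. Otherwise $z_1\le\frac38$ and the induction hypothesis applies.

For the third, put $k=q-p$. The first inequality says that $p\ge2k$. By \eqref{eq:pq},
\[
k_v=\tfrac16+\tfrac13z_1z_2+\tfrac14(k_1+k_2-p_1z_2-p_2z_1).
\]
If $v_2$ is a tip, this is $\frac16+\frac14k_1<\frac14$. Otherwise, $p\ge2k$ and $k\le\frac14$ at the children give
\[
k_v\le\tfrac16+\tfrac13z_1z_2+\tfrac18(1-z_1-z_2).
\]
The right side is affine in each variable and is at most $\frac14$ at the corners of $[\frac14,\frac12]^2$.
\end{proof}

\begin{theorem}\label{thm:band}
Every binary tree has $\eff<0.93$. There is an absolute constant $N_0$ such that every binary tree with at least $N_0$ tips has $\eff\ge5/6$.
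\end{theorem}
\begin{proof}
In Appendix~\ref{app:upper} we show that $W\le0.6V+0.252N$. The function $\frac32(0.6t+0.252)^2/t$ is convex, and $t=V/N$ lies in $[\frac13,\frac47]$. The values at the endpoints are below $0.920$ and $0.929$. This proves the upper bound.

For the lower bound, put $\psi=\frac43a+\frac29z-\frac89$, which equals $\frac49$ at a tip. Expanding with \eqref{eq:rec} gives
\[
a_1a_2=p_1p_2+\tfrac29z_1z_2+\psi_1+\psi_2-\psi_v.
\]
Summing over $v$ and using Proposition~\ref{prop:basic}(d), we get
\begin{equation}\label{eq:WD}
W=\tfrac8{15}V+\tfrac4{15}N+\sum_vD_v+O(1),\qquad D_v=p_1p_2+\tfrac29z_1z_2-\tfrac8{15}q_1q_2.
\end{equation}
If a child is a tip, then $D_v=0$. If $v_1$ is internal and $v_2$ is a cherry, then $(p_2,q_2,z_2)=(\frac13,\frac12,\frac12)$, and Lemma~\ref{lem:invariants} gives
\[
D_v=\tfrac13r_1+\tfrac19z_1-\tfrac2{45}q_1\ge\tfrac1{15}\big(r_1+z_1-\tfrac14\big)\ge0.
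\]

Call $v$ \textbf{heavy} if both of its children have at least three tips. These children have $q\ge\frac58$ and $\frac14\le z\le\frac38$. By Lemma~\ref{lem:invariants}, $q$ exceeds $\min(q,z+\frac38)$ by at most $6r$. Therefore
\[
q_1q_2\le\big(z_1+\tfrac38\big)\big(z_2+\tfrac38\big)+6(r_1q_2+r_2q_1).
\]
We also have $p_1p_2\ge\frac49q_1q_2+\frac23(r_1q_2+r_2q_1)$. Together these give, at a heavy node,
\[
D_v\ge-\tfrac1{48}+\tfrac2{15}\big(z_1-\tfrac14\big)\big(z_2-\tfrac14\big)+\tfrac2{15}(r_1q_2+r_2q_1)\ge-\tfrac1{48}+\tfrac1{12}(r_1+r_2).
\]
Each child of a heavy node has $yz\ge(\frac58-z)z\ge\frac3{32}$. By \eqref{eq:r} and the arithmetic--geometric mean inequality, every heavy node has $r_v\ge\frac1{32}$.

Let $K$ be the number of heavy nodes, and let $K'\le K$ count those whose parent is heavy. We have shown that $\sum_vD_v\ge-K/48+K'/384$. We claim that $N\ge4K-K'$. If $K\ge1$, then exactly $K+1$ children of heavy nodes have no heavy node in their clade. These clades are disjoint and each has at least three tips. In addition, at least $K-K'-1$ heavy nodes have a sibling with one or two tips. Those siblings are disjoint from each other and from the previous clades, which proves the claim. It follows that
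\[
\sum_vD_v\ge-\tfrac7{1152}(4K-K')\ge-\tfrac7{1152}N.
\]
Since $\frac4{15}-\frac7{1152}>\frac{25}{96}$, equation \eqref{eq:WD} gives $W\ge\frac8{15}V+\frac{25}{96}N$ for large $N$. Hence $W^2\ge4\cdot\frac8{15}\cdot\frac{25}{96}VN=\frac59VN$, that is, $\eff\ge\frac56$.
\end{proof}

\noindent\textbf{Remark:} This result also has a meaning that does not involve the CRP-Tree. By Theorem~\ref{thm:clt}, under random permutation of a balanced trait, $\mu$ and $-\PS$ are asymptotically bivariate normal with correlation $\sqrt{\eff}$. That correlation lies between $0.91$ and $0.97$ on every large binary tree.

\subsection{Beyond local alternatives}
It remains to exclude a loss of power at larger $\alpha$, where Theorem~\ref{thm:sufficient} does not apply.

\begin{lemma}\label{lem:consistent}
Let $B=N/2$, and let $F$ be $Q$ or $N-3\,\PS$. If $\alpha\le\alpha_0$ and $\theta\sqrt N\to\infty$, then $\PP_\alpha(F\le K\sqrt N)\to0$ for each fixed $K$.
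\end{lemma}
\begin{proof}
Let $\BB(x,\omega)\propto e^{\beta Y}$, with no restriction on the number of blue tips. We also write $\BB$ for expectation. Since the attachments form a spanning tree, $\omega$ is uniform under $\BB$, and the products $\tau_{v_1}\tau_{v_2}$ are independent of $\omega$ and of each other, with mean $\theta$. So $\BB$ is a broadcast process similar to that of \citet{Evans2000}. The root has a fair color. Independently at each node, a uniformly chosen child keeps the color, and the other reverses it with probability $(1-\theta)/2$. With $\rho=(1+\theta)/2$, two nodes with disjoint clades satisfy $\BB[\tau_u\tau_v]=\theta\rho^{d(u,v)-2}$.

\emph{Estimates under $\BB$.} Since $\rho\ge\frac12$, we have $\BB[Q]\ge\theta V$. Put $h_v=\BB[s_v\tau_v]$. By symmetry $s_v^2$ is independent of $\tau_v$, so \eqref{eq:fitch} gives
\[
h_v=\rho h_1\big(1-\tfrac12\BB[s_2^2]\big)+\rho h_2\big(1-\tfrac12\BB[s_1^2]\big).
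\]
By induction $h_v\ge b_v$, and therefore $\BB[P]=\theta\sum_vh_1h_2\ge\theta V$. In both cases $\BB[F]\ge\theta N/3$.

Reversing the colors of a clade, or of one tip, changes $F$ by at most $4$. Changing the choice made at one node reverses at most two clades. The bounded differences inequality now gives, for large $N$,
\begin{equation}\label{eq:tail}
\BB\big(F\le(K+4)\sqrt N\big)\le2e^{-c\theta^2N}.
\end{equation}

Write $\rho=2^{-\kappa}$, so that $c\le\kappa\le1$. For a node $u$ at level $n$, the sum of $2^{-d(u,v)}$ over the other nodes of that level is at most $1$. By H\"older's inequality, the sum of $\rho^{d(u,v)}$ is at most $n^{1-\kappa}$. Hence $\BB[u_n^2]\le5n^{-\kappa}$. With $\Psi=\sum_{n<N}\phi(u_n)$ and $M=\sum_ix_i$, we obtain
\begin{equation}\label{eq:moment}
\BB\big[\Psi+\theta|M|\big]\le C\theta N^{1-\kappa/2}.
\end{equation}

\emph{Transfer to $\PP_\alpha$.} Let $g_j(X)$ be the uniform average of $e^{\beta Y}X/(\cosh\beta)^{N-1}$ over pairs $(x,\omega)$ with $M=j$. Then $\BB[X]=\sum_j\PP_*(M=j)g_j(X)$.

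We can pass from the uniform labeling with $M=0$ to the one with $M=j$, or back, by reversing $|j|/2$ uniformly chosen tips of the appropriate color. Each tip is reversed with probability at most $|j|/N$. Whatever the starting pair $(x,\omega)$, the expected absolute changes in $\beta Y$ and in $\Psi$ are therefore at most $C\theta|j|$. Jensen's inequality gives
\begin{align*}
g_0\big(\mathbf 1\{F\le K\sqrt N\}\big)&\le e^{C\theta|j|}\,g_j\big(\mathbf 1\{F\le(K+4)\sqrt N\}\big) &&\text{for }|j|\le2\sqrt N,\\
g_0(e^{-\Psi})&\ge e^{-C\theta|j|}\,g_j(e^{-\Psi}) &&\text{for all }j.
\end{align*}
Average both inequalities with the weights $\PP_*(M=j)$, which give mass at least $3/4$ to $|j|\le2\sqrt N$. By \eqref{eq:tail}, the first left side is at most $3\exp(C\theta\sqrt N-c\theta^2N)$. By \eqref{eq:moment} and Jensen's inequality, the second is at least $\exp(-C\theta N^{1-\kappa/2})$. Since $\Psi\ge0$, Lemma~\ref{lem:denominator} yields
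\[
\PP_\alpha(F\le K\sqrt N)\le3\exp\big(C\theta N^{1-\kappa/2}-c\theta^2N\big).
\]
This tends to zero if $\theta N^{\kappa/2}\to\infty$. When $\theta\le1/\log N$, that holds because $N^{\kappa/2}\ge c\sqrt N$. Otherwise it holds because $\kappa\ge c$.
\end{proof}

\begin{theorem}\label{thm:balanced}
Let $B=N/2$ and fix $\alpha_0$. Uniformly over all ranked binary trees and all $1\le\alpha\le\alpha_0$,
\[
\pi^*_\alpha=\pi_\alpha(\mu)+o(1)=\Phi(\theta\sqrt V-\zeta)+o(1),\qquad
\pi_\alpha(-\PS)=\Phi(\theta\sqrt{\eff V}-\zeta)+o(1).
\]
At level $\varepsilon=0.05$, we have $\pi^*_\alpha-\pi_\alpha(-\PS)<0.07$ for all such trees and $\alpha$ once $N$ is large.
\end{theorem}
\begin{proof}
Along a sequence with $\theta\sqrt N$ bounded, apply Theorem~\ref{thm:power} and Proposition~\ref{prop:pars}. Suppose instead that $\theta\sqrt N\to\infty$. By Theorem~\ref{thm:clt}, the critical values of $2\mu-N=Q+O(1)$ and of $N-3\,\PS$ are $O(\sqrt N)$. Lemma~\ref{lem:consistent} shows that both powers tend to $1$, and so do the envelope and the displayed formulas.

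Finally, for $s\ge0$, Theorem~\ref{thm:band} gives
\[
\Phi(s-\zeta)-\Phi(\sqrt{\eff}s-\zeta)\le\tfrac12\log\tfrac65\cdot\max_{t>0}t\,\Phi'(t-\zeta).
\]
The maximum is attained where $t(t-\zeta)=1$. For $\varepsilon=0.05$ it is below $0.76$, so the right side is below $0.0693$.
\end{proof}

\section{Examples}\label{sec:7}

\subsection{Specific tree shapes}
Table~\ref{tab:shapes} lists limits obtained from \eqref{eq:rec}. Along a long spine $z\to\frac13$. Adding a tip then maps $(a,b)$ to $(\frac a4+\frac13,\frac b4+\frac14)$, and adding a three-tip clade maps it to $(\frac{5a}{16}+\frac16,\frac b4+\frac3{32})$. The first two rows come from the periodic points of these maps. The table shows that the constants in Theorem~\ref{thm:band} cannot be improved by more than $0.009$ and $0.031$, respectively.

\begin{table}[h]
\centering
\begin{tabular}{|l|ccc|}
\hline
Tree shape & $V/N$ & $W/N$ & $\eff$\\ \hline
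Spine with alternating tips and three-tip clades & $341/768$ & $707/1416$ & $0.8422$\\
Caterpillar & $1/3$ & $4/9$ & $8/9$\\
Complete binary tree & $4/7$ & $0.5854$ & $0.8996$\\ \hline
\end{tabular}
\caption{\textbf{Limiting efficiency of the parsimony test for a balanced trait.} Decimals are rounded.}
\label{tab:shapes}
\end{table}

The caterpillar example in the introduction has $N=100$ and $\alpha=2$. The limiting formulas give powers of about $0.61$ for $\mu$ and $0.57$ for parsimony. Our theorems do not control the error at this size, but they show that a gap as large as the reported one cannot persist on large trees. A possible cause of the discrepancy is slow mixing of the Markov chain used to simulate the alternative. We have not checked this.

\subsection{Coalescent trees}
\begin{proposition}
If $T$ is the ranked shape of a standard coalescent tree, then $V/N\to\frac12$ and $L/N\to\frac13$ in probability. If $B/N\to f\in(0,1)$, the efficiency \eqref{eq:effmu} of the $\mu$ test converges in probability to
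\[
\frac{6f(1-f)}{1+2f(1-f)}.
\]
\end{proposition}
\begin{proof}
Generate the shape by repeatedly splitting a uniformly chosen tip. Let $V_n$ and $G_n$ be the values of $V$ and $\sum\ell_i^2$ with $n$ tips. Splitting tip $i$ adds $1-\frac12\sum_jw_{ij}^2$ to $V_n$. In the same step, every $\ell_j$ increases by $1/n$, and then $\ell_i$ is divided equally between two tips. Given the past,
\[
\EE V_{n+1}=\Big(1-\frac1n\Big)V_n+1,\qquad \EE G_{n+1}=\Big(1-\frac1{2n}\Big)\Big(G_n+2-\frac1n\Big).
\]
Thus $\EE V_N\sim N/2$ and $\EE G_N\sim4N/3$. The deviations from these conditional means are $O(H^2)$ and the multipliers are at most $1$, so both variances are $O(NH^4)$. Finally $L=G_N-(N-1)^2/N$ and $\sigma^2\to4f(1-f)$.
\end{proof}

The limit is $0.82$ at $f=0.25$, $0.46$ at $f=0.1$, and $0.06$ at $f=0.01$.

\section{Discussion and Extensions}\label{sec:8}

For a balanced binary trait on a large tree, the statistic of \citet{Zhang2023} cannot be appreciably improved against their model with bounded $\alpha$, even by the exact likelihood ratio. This parallels the local optimality of Moran-type statistics in Gaussian spatial models \citep{Burridge1980}. Their empirical finding that it beats parsimony holds, in the sense of Pitman efficiency, on every large tree. The margin, however, is always small. When the trait is unbalanced, the ranks of the splits can carry most of the information, and the statistic $U$ recovers it at linear cost.

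\subsection{Possible extensions}
The comparison with parsimony and optimality beyond local alternatives are proved only for $B=N/2$. It would be useful to have both for other frequencies, and to treat $B=o(N)$. The best constants in Theorem~\ref{thm:band} are also open. We conjecture that the complete binary tree has the largest limiting efficiency.

Our results take the tree as known, and they concern the exact statistic $\mu$ and its exact permutation distribution. The test based on $U$ has the correct size whenever the labels are exchangeable, but its optimality is specific to CRP-Tree alternatives. If a trait does not affect the rate at which lineages split, the equal-splits term need not help. Extensions to uncertain trees and to more than two colors are natural next steps.

\section{Appendix}

\subsection{Proof that $W\le0.6V+0.252N$}\label{app:upper}

Define three continuous functions on $[0,\frac12]$, each affine on $[0,\frac14]$ and on $[\frac14,\frac12]$, by the following values.
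\[
\begin{array}{c|ccc}
b&0&1/4&1/2\\ \hline
A(b)&1/4&1/2&2/3\\
\bar z(b)&1/3&3/8&1/2\\
\gamma(b)&0.120&0.185&0.215
\end{array}
\]
Every internal node satisfies
\begin{equation}\label{eq:envelope}
0\le a\le A(b)-z/3,\qquad z\le\bar z(b).
\end{equation}
The first upper bound restates $p\ge\max(\frac23q,q-\frac14)$ from Lemma~\ref{lem:invariants}. The second is immediate for clades with two or three tips. For $n\ge4$ tips, $b$ is the sum of the squares of $n$ numbers with sum $1$, so $b\ge1/n$. Then $z\le\frac13+\frac23\cdot2^{-n}\le\frac13+\frac1{6n}=\bar z(1/n)\le\bar z(b)$.

Set $\Gamma=0.252$ at tips and $\Gamma=\gamma(b)-\frac29z>0$ at internal nodes. It suffices to show that
\[
S_v=\Gamma_1+\Gamma_2-\Gamma_v-a_1a_2+0.6\,b_1b_2\ge0
\]
at every internal node, because $\sum_vS_v=0.252N-\Gamma_o-W+0.6V$.

\emph{Both children are tips.} Then $S_v=0.504-0.215+\frac19-0.4=\frac19-0.111>0$.

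\emph{Only $v_2$ is a tip.} Here $b_v=(1+b_1)/4$ and $z_v=(1-z_1)/2$. After applying \eqref{eq:envelope} to $a_1$, the terms in $z_1$ cancel, and
\[
S_v\ge\gamma(b_1)-\gamma\Big(\frac{1+b_1}4\Big)+0.252+\frac19-A(b_1)+0.6\,b_1 .
\]
The right side is affine on each half of $[0,\frac12]$. At $b_1=0,\frac14,\frac12$ it exceeds $0.048$, $0.005$ and $0.011$, respectively.

\emph{Both children are internal.} By \eqref{eq:rec} and \eqref{eq:envelope},
\begin{align*}
S_v\ge{}&\gamma(b_1)+\gamma(b_2)-\gamma\Big(\frac{b_1+b_2}4\Big)-\frac29+\frac{(1-z_1)(1-z_2)}3\\
&-\Big(A(b_1)-\frac{z_1}3\Big)\Big(A(b_2)-\frac{z_2}3\Big)+0.6\,b_1b_2 .
\end{align*}
The derivative of the right side in $z_1$ is $\frac13(A(b_2)+\frac23z_2-1)$, which is nonpositive for $z_2\le\frac12$. The same holds with the indices exchanged. We may therefore replace each $z_j$ by $\bar z(b_j)$.

Since $(b_1+b_2)/4\le\frac14$, the resulting function is affine in each $b_j$ on each half of $[0,\frac12]$. Its minimum is thus attained with $b_1,b_2\in\{0,\frac14,\frac12\}$. Its values there, rounded down, are
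\[
\begin{array}{c|ccc}
 &0&1/4&1/2\\ \hline
0&0.0266&0.0333&0.0019\\
1/4&0.0333&0.0223&0.0006\\
1/2&0.0019&0.0006&0.0061
\end{array}
\]
All are positive, which completes the proof. \qed

\end{document}
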